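# Existence of the Sparse plus Low-Rank Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of a sparse matrix and a low-rank matrix is commonly estimated by least squares under a cardinality constraint and a rank constraint. The set of such sums is not closed, but the known data matrices without a minimizer form a set of measure zero. We determine the ranks for which the estimator always exists with probability one. At rank one it does, for every design and every degree of sparsity. At every higher rank, for large enough sparsity and dimensions, it fails to exist on an open set of data. The probability of failure can be arbitrarily close to one, even when the noise is Gaussian, the true decomposition is unique, and its rank and sparsity are known. The same dichotomy holds for low-rank approximation with missing entries.

**Keywords:** matrix decomposition, robust principal component analysis, matrix completion, nonconvex minimization, ill-posedness

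## 1. Introduction

A parameter matrix is often modeled as a low-rank matrix, which carries the features shared across responses, plus a sparse matrix, which carries the exceptions. The most direct way to fit this model is least squares with bounds on the rank and on the number of nonzero entries. This article asks whether that estimator exists.

Consider the multi-response regression model
$$Z=A\Theta^0+e,\tag{1}$$
where $A$ is a fixed real $n\times p$ design and $\Theta^0$ is $p\times k$. Yan, Ye & Shen (2015) estimate $\Theta^0$ by solving
$$\min_{\Theta_1,\Theta_2}\|Z-A(\Theta_1+\Theta_2)\|_F^2\quad\text{subject to}\quad\|\Theta_1\|_0\le s,\quad \operatorname{rank}(\Theta_2)\le r.\tag{2}$$
We call a pair satisfying these constraints *feasible*, and likewise its sum. Their target is the sparsest decomposition, which minimizes the parameter count $s+r(p+k-r)$ in the range $s\le p+k-2r-2$. The minimum is denoted by $\mathrm{Eff}(\Theta^0)$. For $A=I$, (2) is the form of robust principal component analysis studied by Zhou & Tao (2011). If the support of $\Theta_1$ is also prescribed, it is low-rank approximation with missing entries.

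The theory of Yan, Ye & Shen concerns a global minimizer of (2), whose existence they infer from nonnegativity of the cost. That inference is invalid, because the feasible sums need not form a closed set (Kumar et al., 2014). Tanner, Thompson & Vary (2019) built families of matrices with no minimizer, and expressly did not claim that this behavior is generic. Gillis & Glineur (2011) gave an example with missing entries. In these examples the data lie in the closure of the model but outside the model, which has probability zero under continuous noise. Over the complex numbers, Qi, Michałek & Lim (2020) proved that a minimizer exists for almost all data. For real tensors, de Silva & Lim (2008) proved that best low-rank approximations can fail to exist on a set of positive volume. To our knowledge, the case of real matrices has remained open.

We show that the answer changes between ranks one and two. For $r\le1$, problem (2) has a solution for almost every $Z$, whatever the design. Now let $r\ge2$, let the dimensions be large enough, and let the columns of the design be in general position, with $p>n$ allowed. Then there is a correctly specified, identifiable model in which a solution exists with probability at most $4\exp(-cs^{1/4})$, for an absolute constant $c>0$. When no solution exists, both components diverge along every minimizing sequence.

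The cause is a sign constraint. The rank condition can force a relation of the form $X^3=Y^2$ between two nonzero quantities, so that $X>0$. The limit $X=0$ is approached only as the two components diverge. Noise favors $X<0$ about half of the time, and then no fit is best. We place many such cusps inside one matrix of rank two, and arrange that the sparse component cannot avoid them by changing its support.

Section 2 gives the construction, and Section 3 states the main results. Section 4 presents a small example that can be checked by hand. The Appendix contains the proofs.

## 2. Proposed Construction

This section builds a matrix near which the feasible set can be described completely. Encoding arithmetic in a configuration of vectors is an idea that goes back to von Staudt and underlies the universality theorem of Mnëv (1988). The additional requirement here is that the encoding survive a perturbation of every entry. Fix an integer $m\ge1$.

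### 2.1 Low-Rank Structure

For row vectors $u=(x_u,y_u)$ and $v=(x_v,y_v)$, write $[u,v]=x_uy_v-y_ux_v$. Given a triple $(u;v,w)$ with $v,w$ linearly independent, define its *coefficients* $(\lambda,\mu)$ by $u=\lambda v+\mu w$. We call $v,w$ its *pivots*.

A *stage* is a list of vectors depending on a variable $t$. Its *basic vectors* are the axes $f_1=(1,0)$, $f_2=(0,1)$ and twenty *monomial vectors*. The latter consist of two *twins* of the form $(at^\alpha,bt^\beta)$ for each of the following *types* $(\alpha,\beta)$:
$$(0,0),\ (2,0),\ (3,0),\ (4,0),\ (2,2),\ (3,3),\ (6,6),\ (4,2),\ (6,2),\ (6,3).\tag{3}$$
Each monomial vector has its own constants $a,b$. For one vector $u_*$ of type $(2,0)$ we set $a=1$.

The following triples are called *tests*.

- **(T1)** $(u;f_2,f_1)$, for each $u$ of a type $(\alpha,0)$. Here $(\lambda,\mu)=(y_u,x_u)$.
- **(T2)** $(u;v,f_2)$, for each ordered pair of distinct monomial vectors with the same $\alpha$. Here $\lambda=x_u/x_v$ and $\mu=y_u-\lambda y_v$. Symmetrically, we include $(u;v,f_1)$ for each such pair with the same $\beta$.
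- **(T3)** One triple $(u;v,w)$ for each type with $\beta>0$, where $u,v$ are its twins and $w$ has type $(\alpha-\beta,0)$. With $\lambda_1=x_u/x_v$, $\lambda_2=y_u/y_v$ and $\rho=y_vx_w/(x_vy_w)$,
$$\lambda=\frac{\lambda_1-\lambda_2\rho}{1-\rho},\qquad \mu=\frac{\lambda_2-\lambda_1}{1-\rho}\cdot\frac{y_v}{y_w}.\tag{4}$$

In every test, $\lambda$ is a nonzero rational function of the constants alone, and $\mu$ is a combination of $1,t^2,t^3,t^4,t^6$. The test $(u_*;f_2,f_1)$, which has $\mu=t^2$, is called the *probe*.

For each test $(u;v,w)$, add to the stage an auxiliary vector $g=\gamma v+\gamma'w$, with two new constants. This produces two triples, called *links*:
$$(g;v,w)\ \text{ with coefficients }(\gamma,\gamma'),\qquad (u;g,w)\ \text{ with coefficients }(\lambda/\gamma,\ \mu-\lambda\gamma'/\gamma).$$
The coefficients of the test are polynomials in those of its two links.

Take $m$ stages, with variables $t_1,\dots,t_m$ and separate constants, followed by a stage $m+1$ containing only the axes. Multiply the vectors of stage $h$ on the right by $F_{h-1}$, where
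$$F_0=I,\qquad F_h=t_h^6K_hF_{h-1},$$
and $K_h$ is a $2\times2$ matrix of new constants. Add two *connecting links* for each $h\le m$. They express the axes of stage $h+1$ in terms of the twins of type $(6,6)$ of stage $h$.

Stack all the vectors into a $p_0\times2$ matrix $U(t,c)$, beginning with the axes of stage 1. Here $t=(t_1,\dots,t_m)$, and $c$ lists the constants. Each of the first $m$ stages has 182 tests, so $p_0=204m+2$ and there are $366m$ links.

Fix $c^0$ with algebraically independent real entries, and let $\mathbb F=\mathbb Q(c^0)$. The *base values* of the link coefficients are their values at $(0,c^0)$. They are all nonzero, which is the purpose of the auxiliary vectors.

**Lemma 1** *Let $U$ be a real $p_0\times2$ matrix in which every link has independent pivots and coefficients sufficiently close to the base values. Then $U=U(t,c)Q$, with $Q$ invertible and every $t_h\ne0$. Moreover, $(t_1^2,\dots,t_m^2,c)$ is a smooth function of the link coefficients, equal to $(0,c^0)$ at the base values.*

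**Lemma 2** *Take any three rows of $U(t,c)$, and let $(t,c)\to(0,c^0)$ with every $t_h\neq0$. Their linear relation, suitably scaled, converges to a nonzero vector with entries in $\mathbb F$.*

### 2.2 Sparse Structure

Let $s\ge Cm^4$, where $C=10^{10}$, and write $s=k_1(p_0-3)+k_2$ with $0\le k_2<p_0-3$. Then $k_1$ is at least $2p_0^2$ times the number of links. Define a $p_0\times(k_1+k_2)$ matrix $Y$ as follows.

Assign each of the first $k_1$ columns to a link, with at least $2p_0^2$ columns per link. A column $j$ assigned to $(u;v,w)$ satisfies
$$Y_{uj}=\lambda^0Y_{vj}+\mu^0Y_{wj},\tag{5}$$
where $\lambda^0,\mu^0$ are the base values. Choose the remaining $k_1(p_0-1)$ entries of these *link columns* to be algebraically independent over $\mathbb F$. Each of the last $k_2$ columns equals $(1,0,\dots,0)^T$.

Let $G$ consist of the positions outside the three link rows in each link column, together with the first position of each of the last $k_2$ columns. Then $|G|=s$. The *probe columns* of stage $h$ are those assigned to the two links of its probe.

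**Lemma 3** *Suppose that $S_i+L_i\to Y$, that $\operatorname{rank}(L_i)\le2$, and that all $S_i$ have the same support $G'$, with $|G'|\le s$. Then $G'=G$.*

### 2.3 Local Properties

Let $r\ge2$ and $q,k\ge r+2s$. Choose a square matrix $H$ of order $s+r-2$ and rank $r-2$ whose minors of order $r-2$ are all nonzero. A product of two Vandermonde matrices will do, and $H=0$ when $r=2$. Define the block diagonal matrix
$$Y^*=\operatorname{diag}(Y,H,0)\in\mathbb R^{q\times k}.$$
It vanishes outside its first $r+2s$ rows.

**Lemma 4** *There is a smooth matrix-valued map $\Psi(t,\zeta)$, defined near a point $(0,\zeta^0)$ with $\Psi(0,\zeta^0)=Y^*$, that has the following properties.*

*(i) If every $t_h\ne0$, then $\Psi(t,\zeta)$ is feasible, with sparse component supported in $G$.*

*(ii) If a feasible pair has sum $\Xi$ sufficiently close to $Y^*$, then its sparse component has support $G$. Also $\Xi=\Psi(t,\zeta)$, with every $t_h\ne0$ and $|t|^2+|\zeta-\zeta^0|=O(\|\Xi-Y^*\|_F)$.*

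*(iii) $\partial\Psi/\partial t_h=2t_hD_h(t,\zeta)$ for a smooth $D_h$.*

*(iv) $t_h^2=\varphi_h(\Psi(t,\zeta))$ for a function $\varphi_h$ that is smooth near $Y^*$. Its differential $\ell_h$ at $Y^*$ involves only the probe columns of stage $h$.*

*(v) Let $\mathcal T$ be the span of all $D_h$ and $\partial\Psi/\partial\zeta_i$ at $(0,\zeta^0)$. Let $\Pi_h$ set to zero all columns except the probe columns of stage $h$. Then $(\sum_h\Pi_h)\mathcal T=\bigoplus_h\Pi_h\mathcal T$.*

## 3. Theory

This section settles, for each rank, whether (2) always has a solution for almost all data. The first result needs no assumption on the design or the sparsity.

**Theorem 1** *Let $r\le1$. For every $A$, $k$ and $s$, problem (2) has a minimizer for Lebesgue-almost every $Z$. The same holds when $\Theta_1$ is restricted to any prescribed set of positions.*

For higher ranks we use one assumption.

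**Assumption A:** $\min(p,k)\ge r+3s$, and every $r+3s$ columns of $A$ are linearly independent.

Given the condition on dimensions, this holds for $A=I$. It also holds almost surely for a Gaussian design with $n\ge r+3s$, however large $p$ is. It places $(s,r)$ in the range considered by Yan, Ye & Shen (2015).

**Theorem 2** *Let $m\ge1$, $r\ge2$ and $s\ge Cm^4$, and suppose that Assumption A holds. Let $e$ have independent $N(0,\sigma^2)$ entries, for any $\sigma>0$. Then there is a matrix $\Theta^0=\Theta^0_1+\Theta^0_2$, with $\|\Theta_1^0\|_0=s$ and $\operatorname{rank}(\Theta_2^0)=r$, such that:*

*(i) this is the only feasible decomposition of $\Theta^0$, and $\mathrm{Eff}(\Theta^0)=s+r(p+k-r)$;*

*(ii) under model (1),*
$$P\big(\text{problem (2) has a minimizer}\big)\le2^{1-m}.$$

*The same bound holds when $\Theta_1$ is restricted to the support of $\Theta_1^0$.*

For $A=I$, the last sentences of the two theorems are statements about matrix completion. The next result shows that failure is possible under every true parameter.

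**Corollary 1** *Let $r\ge2$ and $s\ge16C$, and suppose that Assumption A holds. Then (2) has no minimizer on a nonempty open cone of data matrices. Hence it has no minimizer with positive probability, for every $\Theta^0$ and every error distribution with a positive density.*

Nonexistence affects the two components, while their fitted sum still has a limit.

**Corollary 2** *Consider any sequence of feasible pairs whose cost tends to the infimum in (2). For almost every $Z$, the fitted values $A(\Theta_1+\Theta_2)$ converge to a limit that does not depend on the sequence. If (2) has no minimizer, then $\|A\Theta_1\|_F\to\infty$ and $\|A\Theta_2\|_F\to\infty$.*

Error bounds for the sum that use only a comparison of costs with $\Theta^0$ still apply to near-minimizers that fit at least as well as $\Theta^0$. Existence can be restored by a ridge penalty, or by bounds like those defining the parameter space in the analysis of Yan, Ye & Shen (2015). By Corollary 2, whenever (2) has no minimizer, the resulting components diverge as the penalty is removed or the bounds are relaxed.

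Theorem 2 is a worst-case statement. Its components are large and nearly cancel, so it does not conflict with guarantees under incoherence or spikiness conditions (Chandrasekaran et al., 2011; Agarwal et al., 2012). The constant $C$ has not been optimized, and we do not determine the smallest $s$ at which failure has positive probability.

## 4. Numerical Example

With a prescribed support, the phenomenon already occurs for rank-two approximation of a $10\times10$ matrix with 35 observed entries. Start from the $2\times3$ corner below, in which $x_1,\dots,x_5$ are missing, and define three blocks:
$$\begin{pmatrix}x_1&x_2&x_3\\1&x_4&x_5\end{pmatrix},\quad T(a,b)=\begin{pmatrix}a&b&0\\1&0&1\\0&1&-1\end{pmatrix},\quad N=\begin{pmatrix}x_1&x_2&0\\1&x_4&1\\0&0&1\end{pmatrix},\quad N'=\begin{pmatrix}x_2&1&0\\1&0&0\\0&0&1\end{pmatrix}.$$
Attach the five submatrices $T(x_1,x_3)$, $T(x_3,x_5)^T$, $T(x_4,x_5)$, $N$ and $N'$. Each uses the rows and columns of the corner that contain its unknowns, and new rows and columns otherwise. All remaining entries are missing. Let $y^0\in\mathbb R^{35}$ list the observed values. Let $d(y)$ be the lower right $2\times2$ minor of $N'$, so that $d(y^0)=0$ and $\nabla d(y^0)\neq0$.

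We claim that a vector $y$ near $y^0$ has a completion of rank at most two exactly when $d(y)>0$.

In such a completion all five determinants vanish. The first three make $x_3,x_4,x_5$ affine functions of $x_1$ with coefficients close to those of the identity. The fourth gives $x_2=Q(x_1)$, for a quadratic $Q$ with coefficients close to those of $x_1^2$. In particular $Q\ge-1$. The fifth says that $d(y)Q(x_1)$ equals a number near one. Since $d(y)$ is small, it must be positive.

Conversely, if $d(y)>0$, these equations have a real solution with $x_1$ large. Factor the corner and each block through $\mathbb R^2$. A change of basis in each block makes its factors agree with those of the corner, for the following reasons.

- The blocks $N$ and $T(x_3,x_5)^T$ each share two rows with the corner, and these are independent in both.
- The blocks $T(x_1,x_3)$ and $T(x_4,x_5)$ each share two columns with the corner, and these are independent in both.
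- The block $N'$ shares a single nonzero entry.

Stacking the factors gives the completion.

Now take data $z$ sufficiently close to $y^0$ with $d(z)<0$. A best fit would lie near $y^0$, hence in the open set $\{d>0\}$, and it could be moved toward $z$. So no best fit exists.

If $m$ copies of this pattern are placed along the diagonal, with all other entries missing, the problem separates into $m$ independent problems. For pure Gaussian noise, a best rank-two fit then exists with probability exponentially small in $m$.

## Appendix

We use the following standard facts about semialgebraic sets (Bochnak, Coste & Roy, 1998, Chapters 2 and 9).

- Sets defined from polynomial inequalities by quantifiers are semialgebraic.
- Such a set has positive measure if and only if it has full dimension, if and only if it has nonempty interior.
- Projections do not increase dimension. The dimension of a set is at most that of a projection plus the largest dimension of a fiber.
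- A polynomial map sends the points where its differential has rank at most $d$ to a set of dimension at most $d$.

**Proof of Lemma 1:** Work in one stage of $U$. The pivots of each test are the pivots of a link, so they are independent. In particular we may use the two axis rows as a basis. Independence of the pivots in (T2) shows that all coordinates of the twenty monomial rows are nonzero. Normalize each coordinate by dividing it by the base value of its constant $a$ or $b$.

Write $X\doteq X'$ if $X/X'$ is a smooth function of the link coefficients that equals one at the base values. By (T2), all normalized first coordinates with exponent $\alpha$ are equivalent in this sense. Let $X_\alpha$ be one of them, with $X_2$ taken from $u_*$. Define $Y_\beta$ likewise. By (T1), $X_0\doteq Y_0\doteq1$.

From (4), $\rho=(\lambda-\lambda_1)/(\lambda-\lambda_2)$, and the denominator is nonzero at the base values. Hence (T3) gives $X_\alpha\doteq X_{\alpha-\beta}Y_\beta$ for the last six types in (3). That is,
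$$X_2\doteq Y_2,\quad X_3\doteq Y_3,\quad X_6\doteq Y_6,\quad X_4\doteq X_2^2,\quad X_6\doteq X_2^3,\quad X_6\doteq X_3^2.$$
Thus $X_2^3\doteq X_3^2$, and so $X_2>0$. Set $t=\operatorname{sign}(X_3)\sqrt{X_2}$. Then $X_3/t^3=(X_3^2/X_2^3)^{1/2}\doteq1$. It follows that $X_\alpha\doteq t^\alpha$ and $Y_\beta\doteq t^\beta$ throughout.

The monomial rows therefore have the required form, with constants depending smoothly on the link coefficients. The number $t^2$ is the coefficient $\mu$ of the probe. The constants $\gamma,\gamma'$ are themselves link coefficients. Finally, $K_h$ is the matrix of connecting coefficients times the matrix of constants of the twins of type $(6,6)$. Applying this to each stage proves the lemma. ∎

**Proof of Lemma 2:** Within a stage, let $\operatorname{ord}$ denote the order of vanishing in its variable. For a vector, take the smaller of the orders of its coordinates. Every vector has order at most 6. We first show that distinct vectors of a stage satisfy
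$$\operatorname{ord}u+\operatorname{ord}v\ \le\ \operatorname{ord}[u,v]\ \le\ 6+\min(\operatorname{ord}u,\operatorname{ord}v).\tag{6}$$
The left inequality is clear. For monomial vectors of types $(\alpha,\beta)$ and $(\alpha',\beta')$, the middle term is $\min(\alpha+\beta',\alpha'+\beta)$, and all exponents are at most 6. For an axis and another basic vector, it is at most 6. This proves (6) for basic vectors.

If auxiliary vectors occur, expand $[u,v]$ in their basic constituents. The new constants prevent cancellation, so the order is the smallest order of a nonzero term. Every constituent appears in some nonzero term. Hence (6) follows from the basic case.

Put $P_h=(t_1\cdots t_h)^6$. If row $i$ comes from a vector of order $d$ in stage $h$, put $n_i=P_{h-1}t_h^d$. These monomials are totally ordered by divisibility.

The determinant of rows $i,j$ is a monomial $n_{ij}$ in $t$ times a polynomial that is nonzero at $(0,c^0)$. For rows in different stages, $n_{ij}=n_in_j$, because the generic matrices $K_h$ make their limiting directions distinct. For rows in the same stage, $n_in_j$ divides $n_{ij}$. If that stage is $h\le m$, then (6) also shows that $n_{ij}$ divides both $n_iP_h$ and $n_jP_h$.

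Given rows $i,j,l$, one of $n_{ij},n_{il},n_{jl}$ divides the other two:

- If the rows share a stage, the monomials differ by powers of one variable.
- If $i,j$ share a stage and $l$ is later, then $n_{ij}$ divides the others.
- If $i$ is in an earlier stage than both $j$ and $l$, label these so that $n_j$ divides $n_l$. Then $n_{ij}=n_in_j$ divides the others.

The relation among the three rows has the three signed determinants as its entries. Dividing by that monomial proves the lemma. ∎

**Proof of Lemma 3:** After a vanishing perturbation of $L_i$, we may assume that its column space is spanned by a $p_0\times2$ matrix $U_i$ with all $2\times2$ minors nonzero. Every set $\tau$ of three rows of $U_i$ then has a linear relation, unique up to scale. Regard it as a unit vector in $\mathbb R^{p_0}$ supported in $\tau$. Along a subsequence it converges to some $\omega_\tau$, for every $\tau$.

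As projective points, these relations are rational functions over $\mathbb Q$ of the column space, which has $d_0=2(p_0-2)$ parameters. The limits lie in the Zariski closure of the image. So the field $\mathbb F(\omega)$, generated over $\mathbb F$ by the coordinate ratios of each $\omega_\tau$, has transcendence degree at most $d_0$ over $\mathbb F$.

Let $O_j$ be the set of rows $u$ with $(u,j)\notin G'$, and let $Y_{\cdot j}$ be column $j$ of $Y$. Passing to the limit gives
$$\omega_\tau^TY_{\cdot j}=0\quad\text{for every triple }\tau\subseteq O_j.\tag{7}$$
For a link column $j$, let $\nu_j$ be the normal vector of equation (5). Its support is exactly the three rows of the link. Call the column *accidental* if it is annihilated by some $\omega_\tau$ that is not proportional to $\nu_j$.

The link columns have transcendence degree at least $k_1(p_0-1)-d_0$ over $\mathbb F(\omega)$. An accidental column contributes at most $p_0-2$, and any other contributes at most $p_0-1$. Hence at most $d_0$ columns are accidental.

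Suppose that a link column $j$ is not accidental. By (7), every triple in $O_j$ is the support of $\nu_j$. Thus $|O_j|\le3$. In the case of equality, $O_j$ is the link and $\omega_{O_j}$ is proportional to $\nu_j$.

If the limiting relation of some link differed from its base relation, all its nonaccidental columns would have $|O_j|\le2$. Summing over all link columns would give
$$\sum_j|O_j|\le3k_1+d_0(p_0-3)-(2p_0^2-d_0)=3k_1-8p_0+8<3k_1-k_2.$$
This contradicts $|G'|\le s$. So all link coefficients of $U_i$ converge to their base values.

By Lemmas 1 and 2, every $\omega_\tau$ is now proportional to a vector over $\mathbb F$. Therefore no column is accidental. Each link column contains at least $p_0-3$ positions of $G'$, with equality only if they are its positions in $G$.

For the last $k_2$ columns, consider the two axes and the twins of type $(0,0)$ in stage 1. These four vectors are pairwise independent at $(0,c^0)$, so every triple among them has a relation with full support. By (7), such a column of $G'$ contains either the first position or at least two positions.

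These lower bounds add up to $s$. Equality must hold in every column, and so $G'=G$. ∎

**Proof of Lemma 4:** *Step 1: the support.* Consider feasible pairs with a common sparse support $G'$ whose sums $\Xi$ tend to $Y^*$. Among the rows and columns passing through $H$, choose $r-2$ rows $I$ and $r-2$ columns $J$ that do not meet $G'$. Form the Schur complement
$$\Xi'=\Xi_{I^cJ^c}-\Xi_{I^cJ}\Xi_{IJ}^{-1}\Xi_{IJ^c},\tag{8}$$
with $\Xi'=\Xi$ if $r=2$. It is the sum of the same sparse component and a matrix $L$ of rank at most two, and it tends to $\operatorname{diag}(Y,0)$. Lemma 3, applied to the block containing $Y$, gives $G\subseteq G'$. Hence $G'=G$.

There are finitely many supports, so this proves the first assertion of (ii). From now on $I$ and $J$ can be fixed.

*Step 2: the parameters.* For each link, fix two of its columns. Their entries in the two pivot rows form an invertible matrix at $Y$, and hence nearby. Therefore the first $p_0$ rows of $L$ have rank two, and every link has independent pivots. The link coefficients can be computed from these two columns as smooth functions of $\Xi$.

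By Lemma 1, we can write $L=\tilde UV$, where the first $p_0$ rows of $\tilde U$ are $U(t,c)$ and every $t_h\ne0$.

For a link column $j$, let $R_j$ be the matrix formed by its two pivot rows in $U(t,c)$. For any other column, use the twins of type $(0,0)$ in stage 1. Let $z_j\in\mathbb R^2$ hold the entries of column $j$ of $\Xi'$ in these two rows. Then column $j$ of $V$ is $V_j=R_j^{-1}z_j$.

Let $j_1,j_2$ be the two fixed columns of a connecting link from stage $m$ to stage $m+1$. For a row $i$ beyond the first $p_0$, put $\xi_i=(\Xi'_{ij_1},\Xi'_{ij_2})$. The pivot matrix of this link is $P_m$ times an invertible matrix depending only on $c$. Hence
$$L_{ij}=\xi_i\,(V_{j_1}\ V_{j_2})^{-1}V_j=\xi_i\,M\,(P_mR_j^{-1})\,z_j,\tag{9}$$
where $M$ is smooth in $(c,z_{j_1},z_{j_2})$.

Let $\zeta$ consist of $c$, all $z_j$, all $\xi_i$, the entries of $\Xi'$ on $G$, and the entries of $\Xi$ in rows $I$ or columns $J$. The preceding formulas recover $\Xi$ from $(t,\zeta)$, and they define $\Psi$.

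For any nearby parameter values with all $t_h\ne0$, they produce a matrix $\Xi'$ that agrees off $G$ with a matrix of rank two. With (8), this proves (i). Also $(t_1^2,\dots,t_m^2,\zeta)$ is a smooth function of $\Xi$ near $Y^*$. Denote its value at $Y^*$ by $(0,\zeta^0)$. This proves (ii).

*Step 3: smoothness.* Call a smooth function *flat* if, for each $h$, its derivative in $t_h$ vanishes on $\{t_h=0\}$. Sums and products of flat functions are flat. The entries of $U(t,c)$ and the link coefficients are flat, since $t_h$ never occurs in them with exponent one. This covers the first $p_0$ rows of $\Xi'$.

It remains to examine $P_mR_j^{-1}$ in (9). Within a stage, and up to a left factor depending only on $c$, the pivots are one of the following pairs: $(f_2,f_1)$, $(v,f_2)$, $(v,f_1)$, a pair $(v,w)$ from (T3), or twins of type $(0,0)$ or $(6,6)$. By Cramer's rule, each entry of $t_h^6$ times the inverse of such a matrix is a smooth function of $c$ times $t_h^d$, where
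$$d\in\{6,\ 6-\alpha,\ 6-\beta,\ 6+\alpha-\beta,\ 6-\alpha+\beta\}$$
for a type $(\alpha,\beta)$ in (3). None of these exponents is negative or equal to one. The remaining scalar factor is $P_m/P_h$, which is flat.

So $\Psi$ extends smoothly to all small $t$ and is flat, which proves (iii). Substitution gives $\Psi(0,\zeta^0)=Y^*$.

*Step 4: the probes.* Let $\varphi_h$ be the coefficient $\mu$ of the probe of stage $h$, computed from $\Xi'$ as in Step 2. It equals $t_h^2$ on the image of $\Psi$. On the block containing $Y$, the correction term in (8) has zero differential at $Y^*$. This proves (iv).

Let $j$ be a probe column of stage $h$. Its first $p_0$ entries in $\Xi'$ depend only on $t_h^2$, the three constants $b,\gamma,\gamma'$ of that probe, and parameters belonging to column $j$. Its entries (9) contribute nothing to $\mathcal T$, since both $\xi_i$ and $P_mR_j^{-1}$ vanish at $(0,\zeta^0)$. The correction in (8) contributes only through $\Xi_{Ij}$, which vanishes there and also belongs to column $j$.

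Thus each of the listed generators of $\mathcal T$ is nonzero on the probe columns of at most one stage. This proves (v). ∎

**Proof of Theorem 1:** For $r=0$, the feasible fitted values form a finite union of subspaces, so let $r=1$. There are finitely many supports, and it suffices to treat a prescribed one.

Let $E$ be the column space of $A$. Let $W_j$ be spanned by the columns of $A$ allowed in column $j$ of $\Theta_1$, and let $\pi_j$ be the orthogonal projection onto $E\cap W_j^\perp$. After minimizing over $\Theta_1$, we must find a point nearest to $z=(\pi_jZ_{\cdot j})_j$ in
$$\mathcal X=\{(v_j\pi_ju)_j:\ u\in E,\ v\in\mathbb R^k\}\subseteq\bigoplus_j(E\cap W_j^\perp).$$
Let $N$ be the dimension of the space on the right. The map $Z\mapsto z$ is linear and onto. So it is enough to show that the points $z$ having a nearest point of $\overline{\mathcal X}$ outside $\mathcal X$ form a set of dimension less than $N$.

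We describe limit points by flags, in the spirit of De Concini & Procesi (1995). Let $y\in\overline{\mathcal X}\setminus\mathcal X$ and $J=\{j:y_j\ne0\}$. We claim that there are an ordered partition $J=J_0\cup\dots\cup J_d$, vectors $u_l\in E$ and nonzero numbers $v_j$ with
$$y_j=v_j\pi_ju_l\quad(j\in J_l),\qquad u_l\in E_l:=\{u\in E:\pi_ju=0\text{ for all }j\in J_{l+1}\cup\dots\cup J_d\}.\tag{10}$$
To see this, take a sequence in $\mathcal X$ tending to $y$. Project its vectors $u$ onto the orthogonal complement of $\bigcap_{j\in J}W_j$, normalize them, and pass to a limit $u_0$. The set $J_0=\{j\in J:\pi_ju_0\ne0\}$ is nonempty, and $\pi_ju_0$ is parallel to $y_j$ for $j\in J_0$. Repeat with $J\setminus J_0$.

Choose a representation (10) with $d$ minimal. Then $d\ge1$, because $y\notin\mathcal X$. Keeping the partition fixed, let $f$ be the polynomial map taking $(u_0,\dots,u_d,v)\in\prod_lE_l\times\mathbb R^J$ to $y$. For any such parameters, define
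$$y_j(t)=v_j\,t^{-l}\,\pi_j(u_0+tu_1+\dots+t^du_d)\quad(j\in J_l),\qquad y_j(t)=0\quad(j\notin J).$$
This curve is polynomial in $t$, and it lies in $\mathcal X$ for all $t\ne0$. In particular the image of $f$ lies in $\overline{\mathcal X}$.

At a minimal representation, $y'(0)$ is not in the range of $df$. Otherwise, comparing coordinates in $J_0$ gives a vector $w\in E_0$ such that $\pi_j(u_1-w)$ is a multiple of $y_j$ for all $j\in J_0$. For all but finitely many $\kappa$, the vector $u_1-w+\kappa u_0$ then lies in $E_1$ and projects to a nonzero multiple of $y_j$ for every $j\in J_0\cup J_1$. The classes $J_0$ and $J_1$ could be merged, contrary to minimality.

Let $\varrho$ be the rank of $df$ at this representation. If $y$ is nearest to $z$, then $z-y$ is orthogonal to the range of $df$. It is also orthogonal to $y'(0)$, because $t$ may take both signs. So these $z$ lie in an affine space of dimension $N-\varrho-1$.

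The points $y$ having a minimal representation with a given partition and a given $\varrho$ form a semialgebraic set of dimension at most $\varrho$. The associated $z$ therefore form a set of dimension at most $N-1$. There are finitely many partitions and ranks, which proves the theorem. ∎

**Proof of Theorem 2:** Existence of a minimizer is unaffected by rescaling $Z$. It therefore suffices to prove the result for one value of $\sigma$.

*Step 1: the design.* Let $q=\operatorname{rank}(A)$. Let $B$ consist of $q$ independent columns of $A$, beginning with the first $r+2s$. Consider feasible pairs with a common sparse support $G'$ whose fitted values tend to $BY^*$.

By Assumption A, we can choose another such basis $B'$ that also contains the columns of $A$ indexed by the rows of $G'$. Then $B'Y^*=BY^*$. In the coordinates $B'$, the fitted values are feasible $q\times k$ matrices tending to $Y^*$. Lemma 4(ii) gives $G'=G$.

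Consequently, near $BY^*$, the feasible fitted values are exactly the matrices $B\Psi(t,\zeta)$ with all $t_h\ne0$. The same is true if the support is restricted to $G$. The rest of the proof applies to both problems.

*Step 2: the true parameter.* For each small $\sigma$, choose $\Theta_1^0$ supported on $G$ and $\Theta_2^0=U_0V_0^T$, with factors having $r$ columns, such that
$$\|A\Theta^0-BY^*\|_F<\sigma^2.$$
By Lemma 4(i), these choices form a nonempty open set. We may therefore take the entries of $U_0$ and $V_0$, and those of $\Theta_1^0$ on $G$, to be algebraically independent.

The low-rank component of any feasible decomposition of $\Theta^0$ differs from $\Theta_2^0$ in at most $2s$ entries. So the two agree on $r$ whole rows and $r$ whole columns. These intersect in an invertible submatrix, and hence determine a matrix of rank at most $r$. This proves uniqueness.

The same reconstruction expresses both components as rational functions of $\Theta^0$. So the entries of $\Theta^0$ have transcendence degree $s+r(p+k-r)$ over $\mathbb Q$. A decomposition with sparsity $s'$ and rank $r'$ bounds this degree by $s'+r'(p+k-r')$. This proves (i).

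*Step 3: a necessary condition for existence.* We linearize, as in the cone approximation of Chernoff (1954). Write $e=\sigma\varepsilon$ and fix $\varepsilon$. Suppose that a minimizer exists along a sequence $\sigma\to0$, with fitted value $B\Xi_\sigma$.

Comparison with the cost of $\Theta^0$ gives $\|\Xi_\sigma-Y^*\|_F=O(\sigma)$. Hence $\Xi_\sigma=\Psi(t,\zeta)$, with all $t_h\ne0$ and $|t|^2+|\zeta-\zeta^0|=O(\sigma)$. Integrating along the segment from $(0,\zeta^0)$ and using Lemma 4(iii) gives
$$\Xi_\sigma-Y^*=\sum_ht_h^2D_h(0,\zeta^0)+\partial_\zeta\Psi(0,\zeta^0)(\zeta-\zeta^0)+o(\sigma).\tag{11}$$
Along a subsequence, $(\Xi_\sigma-Y^*)/\sigma$ therefore converges to some $\Delta\in\mathcal T$. By Lemma 4(iv),
$$\ell_h(\Delta)=\lim t_h^2/\sigma\ge0,\qquad h=1,\dots,m.$$

All parameters near $(t,\zeta)$ are feasible, so the residual is orthogonal to every $B\,\partial\Psi/\partial\zeta_i$ and every $2t_hBD_h$. Since $t_h\ne0$, it is orthogonal to $BD_h$. Dividing by $\sigma$ and passing to the limit shows that $\varepsilon-B\Delta$ is orthogonal to $B\mathcal T$.

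Define $N_h\in B\mathcal T$ by $\langle N_h,B\Delta'\rangle=\ell_h(\Delta')$ for all $\Delta'\in\mathcal T$. We have shown that $\langle N_h,\varepsilon\rangle\ge0$ for all $h$. By the reverse Fatou lemma, along any sequence $\sigma\to0$,
$$\limsup P(\text{a minimizer exists})\le P\big(\langle N_h,\varepsilon\rangle\ge0\text{ for }h=1,\dots,m\big).\tag{12}$$

*Step 4: making the events nearly independent.* Let $\Lambda_\kappa$ multiply all probe columns by $\kappa>0$. It preserves ranks and supports. So Steps 1 to 3 also apply to $\Lambda_\kappa Y^*$, with $\mathcal T$ replaced by $\Lambda_\kappa\mathcal T$. Each $\ell_h$ changes only by a positive factor, which we drop.

Let $\mathcal T_0$ be the subspace of $\mathcal T$ that vanishes on all probe columns. Extend a basis of $\mathcal T_0$ to one of $\mathcal T$, and apply $\Lambda_\kappa/\kappa$ to the added vectors. By Lemma 4(v), as $\kappa\to\infty$,
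$$B\Lambda_\kappa\mathcal T\ \longrightarrow\ B\mathcal T_0\oplus B\Pi_1\mathcal T\oplus\dots\oplus B\Pi_m\mathcal T.$$
The summands are orthogonal, since they are supported on disjoint sets of columns.

The functional $\ell_h$ vanishes on $\mathcal T_0$ and on $\Pi_{h'}\mathcal T$ for $h'\ne h$. Differentiating the identity in Lemma 4(iv) twice in $t_h$ gives $\ell_h(D_h(0,\zeta^0))=1$, so $\ell_h$ does not vanish on $\Pi_h\mathcal T$. Hence the matrices $N_h$ converge to nonzero, pairwise orthogonal limits.

The right side of (12) therefore tends to $2^{-m}$. Choosing first $\kappa$ large and then $\sigma$ small proves (ii). ∎

**Proof of Corollary 1:** The set of $Z$ without a minimizer is semialgebraic and invariant under positive scaling. By Theorem 2 with $m=2$, it has positive measure. Its interior is therefore a nonempty open cone. ∎

**Proof of Corollary 2:** The squared distance to a closed set is locally Lipschitz, and so is differentiable almost everywhere. Where it is differentiable, its gradient determines the nearest point. Apply this to the closure of the feasible fitted values. A minimizing sequence has bounded fitted values, and each of their limit points is a nearest point. This proves the first assertion.

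If either $A\Theta_1$ or $A\Theta_2$ is bounded along a subsequence, then both are. The possible values of $A\Theta_1$ form a finite union of subspaces. Those of $A\Theta_2$ are the matrices of rank at most $r$ with columns in the column space of $A$. Both sets are closed, so a further subsequence yields a minimizer. ∎
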